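# Justified Models that Survive Every Strongly Equivalent Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justified models, forks and a relaxed form of determining inference are known to define the same non-minimal semantics for disjunction in Answer Set Programming. This semantics depends on how a program is written, since strongly equivalent programs may have different justified models. In this paper, we ask which justified models of a finite propositional program survive every strongly equivalent rewriting over the same atoms. All stable models do. We prove that some non-stable models do as well, and that recognising the survivors is coNEXP-complete, already for negation-free programs with at most two atoms per head. Deciding whether a program has a rewriting whose justified models are all stable is NEXP-complete, and such a rewriting may need exponentially many rules. If auxiliary atoms and double negation are allowed, such a rewriting, possibly of exponential size, always exists. For programs over $n$ atoms, $n$ auxiliary atoms suffice and $0.58n-O(\log n)$ may be necessary. The lower bound rises to $n-O(\log n)$ when the values of the auxiliary atoms must be determined by the original ones.

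## 1 Introduction

In *Answer Set Programming* (ASP), the meaning of a disjunctive logic program $P$ is given by its set $\mathit{SM}(P)$ of *stable models* (Gelfond and Lifschitz 1991), defined through a minimality condition. Several proposals replace that condition by a derivation in which each rule yields one of its head atoms. Aguado et al. (2025) proved that three of them agree: *justified models* (Cabalar and Muñiz 2024), the reading of disjunctions as *forks* (Aguado et al. 2019), and a relaxation of *determining inference*, or DI (Shen and Eiter 2019). We write $\mathit{JM}(P)$ for this common semantics. It consists of the models that have an explanation in terms of the program rules. It includes $\mathit{SM}(P)$, and deciding $\mathit{JM}(P)\neq\emptyset$ is only NP-complete.

The running example of Aguado et al. (2025) is the program $P_{(1)}$:

$$a\vee b \qquad\qquad a\vee c \tag{1}$$

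Besides its stable models $\{a\}$ and $\{b,c\}$, it has the justified models $\{a,b\}$ and $\{a,c\}$. Now compare it with $P_{(2)}$:

$$a\vee b \qquad\qquad a\vee c\leftarrow b \tag{2}$$

The two programs are *strongly equivalent*, that is, they have the same stable models in every context. Yet $\{a,c\}$ is not a justified model of $P_{(2)}$, because $c$ now depends on $b$. Exchanging the roles of $b$ and $c$ removes $\{a,b\}$ instead. Similarly, in Example 2 of Aguado et al. (2025), the only justified model disappears when a redundant rule is deleted. In these cases the non-stable models are an effect of the syntax, which suggests the following question.

> *Are the stable models precisely the models that have an explanation no matter how the program is written?*

A positive answer would define stability through explanations alone, in the spirit of the characterisations by program transformations of Brass and Dix (1997). It would also mean that every program has an *exact* rewriting, one whose justified models are all stable.

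We show that the answer is negative, and that the models surviving every rewriting are very hard to recognise: for finite propositional programs over a fixed alphabet, the problem is coNEXP-complete. The same holds for the original DI semantics. Existence of an exact rewriting is NEXP-complete, and the smallest one may have exponential size. An explanation must be acyclic and must use each rule at most once, and if either condition is dropped, the survivors can be recognised in $\Pi_2^P$. Finally, auxiliary atoms and double negation always allow an exact rewriting, but linearly many auxiliary atoms may be needed, however many rules we are prepared to write.

The closest earlier work is that of Eiter et al. (2004). They characterised the disjunctive programs that are strongly equivalent to a normal program and proved that recognising them is coNP-complete. Eiter et al. (2013) extended this *recasting* problem to other program classes and equivalences. Every normal program is exact, so we study recasting into a larger class, where disjunction is allowed provided that its two readings agree. As far as we know, this problem has not been considered before.

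Section 2 recalls the semantics involved. Section 3 introduces the models that survive every rewriting, and Section 4 contains the complexity and size results. Section 5 deals with supported and strongly supported models, Section 6 with auxiliary atoms, and Section 7 concludes. The reduction and all proofs are given in the appendices.

## 2 Background: overview of justified models

### 2.1 Programs and strong equivalence

We fix a finite alphabet $\mathit{At}$. A *rule* $r$ has the form $p_1\vee\dots\vee p_m\leftarrow \mathit{Body}(r)$, where $m\ge 0$ and the body is a conjunction of literals $q$, $\neg q$ or $\neg\neg q$. Its *head* is the set $h(r)=\{p_1,\dots,p_m\}$, and $b^+(r)$ is the set of atoms occurring unnegated in its body. A set of atoms written in a body stands for its conjunction. A *program* is a finite set of rules. Each rule carries its own label, so two copies of a rule count as different rules. A program is *positive* if it contains no negation.

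A rule $r$ is *active* in $T\subseteq \mathit{At}$ if $T\models \mathit{Body}(r)$ classically. A set $H$ *violates* $r$ if $b^+(r)\subseteq H$ and $h(r)\cap H=\emptyset$. Thus $T\models P$ iff $T$ violates no rule of $P$ active in $T$. In that case, the *$T$-support* of $P$ is

$$[\![P]\!]^T=\{H\subseteq T\mid H\text{ violates no rule of }P\text{ active in }T\},$$

and otherwise $[\![P]\!]^T=\emptyset$. The pairs $\langle H,T\rangle$ with $H\in[\![P]\!]^T$ are the models of $P$ in the logic of Here-and-There (HT). The set $T$ is a *stable model* iff $[\![P]\!]^T=\{T\}$.

Programs $P$ and $Q$ are *strongly equivalent*, written $P\equiv Q$, if $\mathit{SM}(P\cup R)=\mathit{SM}(Q\cup R)$ for every program $R$. This holds iff $[\![P]\!]^T=[\![Q]\!]^T$ for all $T$ (Lifschitz et al. 2001).

If $P$ is positive and $T\models P$, then $[\![P]\!]^T$ consists of the classical models of $P$ included in $T$. Hence two positive programs are strongly equivalent iff they have the same classical models. Every family of subsets of $\mathit{At}$ is the set of classical models of a positive program: for each excluded set $X$, take a rule with body $X$ and head $\mathit{At}\setminus X$. We will use several variants of this construction by countermodels (see Cabalar and Ferraris 2007).

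### 2.2 Explanations and selections

Let $T\models P$. A *labelling* $\lambda$ of $T$ assigns to each $p\in T$ a rule of $P$ that is active in $T$ and has $p$ in its head. It is *acyclic* if the graph on $T$ with edges $(q,p)$, for $q\in b^+(\lambda(p))$, has no cycles. An *explanation* is an injective and acyclic labelling.

**Definition 1 (Justified, supported and strongly supported models).** A classical model $T$ of $P$ belongs to $\mathit{JM}(P)$ if it has an explanation, to $\mathit{SPM}(P)$ if it has an injective labelling, and to $\mathit{SSM}(P)$ if it has an acyclic labelling. $\Box$

The first two notions are due to Cabalar and Muñiz (2024). The third rephrases that of Doherty and Szałas (2015), who build $T$ in stages, each containing head atoms of the rules enabled by the previous stage. Such stages give an acyclic labelling if we record a rule through which each atom first enters. Conversely, if an acyclic labelling exists, we reach $T$ by adding at each stage all atoms of $T$ in the heads of enabled rules.

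A *selection* $\sigma$ for $P$ and $T$ chooses an atom $\sigma(r)\in h(r)\cap T$ for each rule $r$ active in $T$. A set $H$ *respects* $\sigma$ if $b^+(r)\subseteq H$ implies $\sigma(r)\in H$ for every such rule. We write $L_\sigma$ for the least set that respects $\sigma$.

A selection is *closed* if it chooses the same atom in rules with the same head. We call $T$ a *closed candidate* of $P$ if $L_\sigma=T$ for some closed $\sigma$. The *DI-stable models* are the minimal closed candidates (Shen and Eiter 2019, in the presentation of Aguado et al. 2025).

**Proposition 1 (cf. Theorems 4 and 5 of Aguado et al. 2025).** Let $T\models P$. Then $L_\sigma\in[\![P]\!]^T$ for every selection $\sigma$, and $T\in \mathit{JM}(P)$ iff $L_\sigma=T$ for some $\sigma$. Moreover, $T$ is a closed candidate iff it has an explanation whose rules have pairwise different heads. $\Box$

In particular, $\mathit{SM}(P)\subseteq \mathit{JM}(P)$.

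## 3 Inherently justified models

Until Section 6, all programs use the alphabet $\mathit{At}$. In decision problems, $\mathit{At}$ is the set of atoms in the input.

**Definition 2 (Rewriting, inherent model, exact program).** A *rewriting* of $P$ is any program $Q\equiv P$. For $S\in\{\mathit{JM},\mathit{SPM},\mathit{SSM}\}$, we define

$$S^*(P)=\bigcap_{Q\equiv P}S(Q).$$

The members of $\mathit{JM}^*(P)$ are the *inherently justified* models of $P$. A program $Q$ is *exact* if $\mathit{JM}(Q)=\mathit{SM}(Q)$. $\Box$

Thus $\mathit{JM}^*$ is the largest part of the justified semantics that is invariant under strong equivalence, and $\mathit{SM}(P)\subseteq \mathit{JM}^*(P)\subseteq \mathit{JM}(P)$.

In the introduction we obtained $\mathit{JM}^*(P_{(1)})=\mathit{SM}(P_{(1)})$ by using a different rewriting for each non-stable model. Double negation lets us combine such rewritings into one.

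**Proposition 2.** Let $S\in\{\mathit{JM},\mathit{SPM},\mathit{SSM}\}$.

1. $T\in S^*(P)$ iff $T\in S(Q)$ for every program $Q$ with $[\![Q]\!]^T=[\![P]\!]^T$.
2. $P$ has a rewriting $Q$ with $S(Q)=S^*(P)$.

In particular, $P$ has an exact rewriting iff $\mathit{JM}^*(P)=\mathit{SM}(P)$. $\Box$

Adding one rule to $P_{(1)}$ is enough to answer our initial question. Consider the *triangle* $P_{(3)}$:

$$a\vee b\qquad\qquad a\vee c\qquad\qquad b\vee c \tag{3}$$

Its stable models are $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$.

**Theorem 3.** The non-stable model $\{a,b,c\}$ belongs to $\mathit{JM}^*(P_{(3)})$. Hence $P_{(3)}$ has no exact rewriting. $\Box$

Informally, any rewriting needs a rule that excludes $\{a\}$, and this rule must have both $b$ and $c$ in its head. The same applies to $\{b\}$ and $\{c\}$. Once a first atom has been derived, these rules lead all the way around the triangle.

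## 4 Complexity of rewriting

One might hope that every obstacle to an exact rewriting is as easy to detect as the triangle. Our main result rules this out.

**Theorem 4.**

1. Given $P$ and $T$, deciding $T\in \mathit{JM}^*(P)$ is coNEXP-complete. Hardness holds for positive programs with at most two atoms per head.
2. Deciding whether $P$ has an exact rewriting is NEXP-complete, and deciding $\mathit{JM}^*(P)\neq\emptyset$ is coNEXP-complete. Hardness holds for programs as in item 1 together with one constraint $\bot\leftarrow\neg w$.

The hardness results also hold if double negation is forbidden in rewritings. $\Box$

The source of hardness is $P_{(1)}$ itself. In every rewriting of that program, some selection for the model $\{a,b,c\}$ derives $a$ together with $b$, or $a$ together with $c$. Program $P_{(2)}$ and its mirror image show that the rewriting can avoid either one of these outcomes, so it stores one bit. If we add $n$ disjunctions $x_j^0\vee x_j^1$, the rewriting can choose this bit separately for each of their $2^n$ outcomes. It then stores an arbitrary Boolean function.

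The triangle keeps several such blocks independent. Each block is switched on by its own atom, and the support contains sets in which only that block is on. Every rewriting must therefore contain separate rules for each block. On the other hand, the triangle guarantees that an explanation can switch all blocks on together, and so can compare values of the stored functions. This yields a reduction from dependency quantified Boolean formulas, described in Appendix A.

The original DI semantics restricts selections and then minimises the resulting models. Neither step lowers the complexity.

**Theorem 5.** Given $P$ and $T$, it is coNEXP-complete to decide whether $T$ is a closed candidate of every rewriting of $P$, and also whether $T$ is a DI-stable model of every rewriting of $P$. Hardness holds whether or not double negation is allowed. $\Box$

Since repeated rules can be deleted, a program over $n$ atoms with an exact rewriting has one with $2^{O(n)}$ rules. Exponential growth cannot be avoided.

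**Theorem 6.** For every $n\ge2$ there is a program with $3n+5$ atoms and $O(n)$ atom occurrences that has an exact rewriting, but none with fewer than $2^n$ rules. $\Box$

## 5 Supported and strongly supported models

Aguado et al. (2025) place $\mathit{JM}$ below the two incomparable semantics $\mathit{SSM}$ and $\mathit{SPM}$. Each of them keeps one of the two conditions on explanations. For both, the inherent models have a direct description.

**Theorem 7.** Let $T\models P$ and $\mathcal H=[\![P]\!]^T$.

1. $T\notin \mathit{SSM}^*(P)$ iff there is some $M\subsetneq T$ such that $H\cap M\in\mathcal H$ for all $H\in\mathcal H$.
2. $T\notin \mathit{SPM}^*(P)$ iff there are a set $U\subseteq T$ and a positive program $R$ over $T$, with fewer than $|U|$ rules, such that:
   - (a) every member of $\mathcal H$ satisfies $R$;
   - (b) if $X\models R$ and $X\subseteq H\subseteq X\cup U$ for some $H\in\mathcal H$, then $X\in\mathcal H$.

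Consequently, deciding $T\in \mathit{SSM}^*(P)$ and deciding $T\in \mathit{SPM}^*(P)$ are both in $\Pi_2^P$. $\Box$

Thus, unless $\mathrm{NEXP}=\Sigma_2^P$, the hardness in Theorem 4 needs acyclicity and injectivity together.

## 6 Auxiliary atoms

We now let a rewriting use new atoms, which are hidden from the context and removed from the stable models. This is the projective strong equivalence studied by Aguado et al. (2019), here with programs as contexts.

**Definition 3 (Projective rewriting).** Let $A$ be a finite set of *auxiliary atoms*, disjoint from $\mathit{At}$. A program $Q$ over $\mathit{At}\cup A$ is a *projective rewriting* of $P$ if

$$\{Z\cap \mathit{At}\mid Z\in \mathit{SM}(Q\cup R)\}=\mathit{SM}(P\cup R)$$

for every program $R$ over $\mathit{At}$. It is *definitional* if, in addition, different HT-models of $Q$ have different restrictions to $\mathit{At}$. $\Box$

**Example 1.** Consider the program:

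$$a\vee x\qquad b\leftarrow x\qquad c\leftarrow x\qquad b\vee c\leftarrow a\qquad x\leftarrow a\wedge b\wedge c \tag{4}$$

Its classical models are $\{a,b\}$, $\{a,c\}$, $\{b,c,x\}$ and $\{a,b,c,x\}$. Deleting $x$ is an order isomorphism onto the models of the triangle, so (4) is a definitional projective rewriting of $P_{(3)}$. It is also exact: a selection that derives $a$ must use the first rule for it, and then stops at $\{a,b\}$ or $\{a,c\}$. $\Box$

This can always be done. The construction uses double negation and may have exponential size.

**Theorem 8.** Every program over $n$ atoms has an exact, definitional projective rewriting with at most $n$ auxiliary atoms. $\Box$

To bound the number of auxiliary atoms from below, we prove an inequality of Kraft type. The argument is in the spirit of the coding lemma of Paturi et al. (1999). Unlike that lemma, and unlike the bounds on the number of stable models by Cholewiński and Truszczyński (1999), it places no restriction on the length or the number of the rules. It relies on exactness instead.

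**Theorem 9.** Let $\mathcal F$ be a non-empty antichain of proper subsets of $\mathit{At}$, and let $P$ be a positive program whose set of classical models is $\mathcal F\cup\{\mathit{At}\}$. If $P$ has an exact projective rewriting with $k$ auxiliary atoms, then

$$\sum_{F\in\mathcal F}2^{-|\mathit{At}\setminus F|}\le 2^k .$$

If the rewriting is definitional, the sum is at most $(3/2)^k$. $\Box$

For the triangle the sum is $3/2$. This shows again that $k=0$ is impossible, and Example 1 attains the second bound.

**Corollary 1.** For every $n\ge 2$ there is a positive program over $n$ atoms whose exact projective rewritings all have at least $n\log_2(3/2)-\log_2(n+1)$ auxiliary atoms. Those that are definitional have at least $n-\log_{3/2}(n+1)$. $\Box$

Since $\log_2(3/2)>0.58$, Theorem 8 is optimal up to a constant factor, and up to a logarithmic additive term in the definitional case.

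The programs used for Corollary 1 are large, but a linear lower bound also holds for small ones. Take $m$ disjoint triangles on atoms $a_i,b_i,c_i$. Add the rules $w\leftarrow a_i\wedge b_i\wedge c_i$, and $p\leftarrow w$ for every atom $p\neq w$. The sum in Theorem 9 is then $(3/2)^m/2$, so $k\ge 0.58m-1$.

## 7 Conclusions

We have studied how much of the non-minimal behaviour of justified models is due to syntax. Some non-stable models survive every strongly equivalent rewriting, and separating them from the removable ones is coNEXP-complete. By the equivalences of Aguado et al. (2025), the same applies to disjunctions read as forks. Table 1 compares this with the two neighbouring semantics.

| Semantics $S$ | Labelling | Deciding $T\in S(P)$ | Deciding $T\in S^*(P)$ |
|---|---|---|---|
| $\mathit{SPM}$ | injective | in P | in $\Pi_2^P$ |
| $\mathit{SSM}$ | acyclic | in P | in $\Pi_2^P$ |
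| $\mathit{JM}$ | injective and acyclic | in NP | coNEXP-complete |

*Table 1. Checking a model of one program and of all its rewritings.*

With auxiliary atoms, all non-stable justified models can be removed, at a worst-case cost of $\Theta(n)$ new atoms.

Some questions remain open. For projective rewritings that need not be definitional, we do not know the right constant between $\log_2(3/2)$ and $1$. We have not proved matching lower bounds for Theorem 7. Finally, our reduction uses head cycles whereas the triangle does not, and the complexity of $\mathit{JM}^*$ for head-cycle-free programs is still to be determined.

## Appendix A: Additional definitions

For $T\subseteq \mathit{At}$ and a program $Q$, we write $Q[T]$ for the result of adding the conjunction

$$\bigwedge_{p\in T}\neg\neg p\ \wedge\bigwedge_{p\in \mathit{At}\setminus T}\neg p$$

to every body of $Q$. This changes neither the heads nor the positive bodies.

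A *dependency quantified Boolean formula* (DQBF) has the form

$$\Phi=\forall x_1\dots\forall x_n\ \exists y_1(D_1)\dots\exists y_m(D_m)\ \psi,$$

where $D_i\subseteq\{1,\dots,n\}$. It is *true* if there are functions $f_i:\{0,1\}^{D_i}\to\{0,1\}$ such that, for every $\alpha\in\{0,1\}^n$, the assignment $x_j=\alpha(j)$, $y_i=f_i(\alpha|_{D_i})$ satisfies $\psi$. Deciding whether a DQBF is true is NEXP-complete (Peterson et al. 2001). We may assume that $\psi$ is a conjunction of clauses, by naming subformulas with existential variables that depend on all the $x_j$. By adding unused variables, we also assume $n\geq1$ and $D_1=\{1,\dots,n\}$.

**Definition 4 (Block).** For $1\le i\le m$, let $V_i=\{e_i,y_i^0,y_i^1\}\cup\{x_{ij}^0,x_{ij}^1\mid j\in D_i\}$. The *block* $B_i$ is the program over $V_i$ formed by $e_i\vee y_i^0$, $e_i\vee y_i^1$ and $x_{ij}^0\vee x_{ij}^1$ for $j\in D_i$. For $u\in\{0,1\}^{D_i}$, we put $X_{i,u}=\{x_{ij}^{u(j)}\mid j\in D_i\}$. $\Box$

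To each literal $\ell$ of $\psi$ we associate a conjunction $\mathit{false}(\ell)$:

$$\mathit{false}(x_j)=x_{1j}^0,\qquad \mathit{false}(\neg x_j)=x_{1j}^1,\qquad \mathit{false}(y_i)=e_i\wedge y_i^0,\qquad \mathit{false}(\neg y_i)=e_i\wedge y_i^1 .$$

**Definition 5 (Programs for a DQBF).** The positive program $P_\Phi$ consists of the triangle (3) and the following rules, for $1\le i\le m$ and $v\in\{0,1\}$:

$$t_i\leftarrow a\wedge b\wedge c \tag{5}$$

$$x_{ij}^0\vee x_{ij}^1\leftarrow t_i\qquad\text{for } j\in D_i \tag{6}$$

$$e_i\vee y_i^v\leftarrow t_i \tag{7}$$

$$d_j\leftarrow c\wedge\bigwedge_{k:\,j\in D_k}x_{kj}^v\qquad\text{for }1\le j\le n \tag{8}$$

$$w\leftarrow d_1\wedge\dots\wedge d_n\wedge\bigwedge_{\ell\in K}\mathit{false}(\ell)\qquad\text{for each clause }K\text{ of }\psi \tag{9}$$

$$p\leftarrow w\qquad\text{for each atom }p\ne w \tag{10}$$

Each rule is included once. The variant $P'_\Phi$ is obtained by adding all atoms $t_k$ with $k\neq i$ to the heads of the rules (6) and (7) for index $i$. $\Box$

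Both programs can be built in polynomial time. The rules (10) follow the saturation technique of Eiter and Gottlob (1995).

## Appendix B: Proofs

We repeatedly use the following consequence of the definition of support:

> $(\dagger)$ If $X$ violates a rule $r$ of $Q$ active in $T$, and $X\subseteq H\in[\![Q]\!]^T$, then $h(r)$ meets $H\setminus X$.

**Proof of Proposition 1.** Since $T$ respects $\sigma$, we have $L_\sigma\subseteq T$. A set that respects $\sigma$ violates no active rule, so $L_\sigma\in[\![P]\!]^T$.

Given an explanation $\lambda$, put $\sigma(\lambda(p))=p$ and complete $\sigma$ arbitrarily. Induction along the acyclic graph gives $L_\sigma=T$. If the rules used by $\lambda$ have pairwise different heads, the completion can be made closed.

Conversely, suppose $L_\sigma=T$. Generate $L_\sigma$ one atom at a time, and label each atom with the rule that added it. This labelling is acyclic. The labels of different atoms have different values under $\sigma$. So they are different rules, and they have different heads if $\sigma$ is closed. $\Box$

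**Proof of Proposition 2.** Suppose that for each $T\subseteq \mathit{At}$ we have a program $Q_T$ with $[\![Q_T]\!]^T=[\![P]\!]^T$, and let $\widehat Q=\bigcup_T Q_T[T]$. The rules of $\widehat Q$ active in $T$ are precisely the copies of the rules of $Q_T$ active in $T$. The $T$-support and the labellings of $T$ depend only on the heads and positive bodies of these rules. Hence $\widehat Q\equiv P$, and $T\in S(\widehat Q)$ iff $T\in S(Q_T)$.

In item 1, the direction from right to left is immediate. For the converse, take the given $Q$ as $Q_T$, and take $Q_{T'}=P$ for $T'\ne T$. For item 2, let $Q_T$ be a rewriting with $T\notin S(Q_T)$ if there is one, and $P$ otherwise. $\Box$

**Lemma 1.** Suppose that $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$ are minimal elements of $[\![Q]\!]^T$. Then $Q$ has three rules active in $T$, called its *triangle rules*, with the following properties. Their heads are pairwise different and meet $\{a,b\}$, and their positive bodies are included in $\{a,b,c\}$. One can choose a head atom in each of them so that $\{a,b,c\}\subseteq L_\sigma$ for every selection $\sigma$ making these choices.

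*Proof.* Take active rules $r,r_a,r_b,r_c$ violated by $\emptyset,\{a\},\{b\},\{c\}$, respectively. By $(\dagger)$, we have $h(r_p)\cap\{a,b,c\}=\{a,b,c\}\setminus\{p\}$ for each $p\in\{a,b,c\}$. So the three heads $h(r_p)$ are different, and $h(r)$ equals at most one of them. Also by $(\dagger)$, the head $h(r)$ meets all three pairs. Thus each of the four heads contains at least two of $a,b,c$, and meets every pair.

By symmetry, assume that $h(r)$ differs from $h(r_a)$ and $h(r_b)$, and that $a\in h(r)$. Choose $a$ in $r$, $b$ in $r_a$ and $c$ in $r_b$. $\Box$

**Proof of Theorem 3.** Apply Lemma 1 and Proposition 1 to $T=\{a,b,c\}$ and any rewriting of $P_{(3)}$. $\Box$

**Lemma 2.** Let $Q$ be a positive program over $V_i$ with the same classical models as $B_i$, and let $u\in\{0,1\}^{D_i}$. There are a value $v\in\{0,1\}$ and a closed selection $\sigma$ for $Q$ and $V_i$ such that $X_{i,u}\cup\{e_i,y_i^v\}\subseteq L_\sigma$.

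*Proof.* We drop the index $i$ and write $X=X_{i,u}$. Take rules $r,r_0,r_1$ violated by $X$, $X\cup\{y^0\}$ and $X\cup\{y^1\}$, respectively. By $(\dagger)$, the head $h(r_v)$ contains $e$ and $y^{1-v}$, while it does not contain $y^v$. Hence $h(r_0)\neq h(r_1)$, and by symmetry we assume $h(r)\ne h(r_0)$. Since $X\cup\{y^0,y^1\}$ is a model, $h(r)$ contains $y^0$ or $y^1$.

Let $N=X\cup\{e,y^0,y^1\}$, and define $\sigma$ as a function of the head. It chooses $e$ in $h(r_0)$ and $y^0$ in $h(r_1)$. If $h(r)$ is a third head, it chooses $y^0$ or $y^1$ there. In every other head, it chooses an atom of $N$ whenever there is one.

As $N$ is a model, it respects $\sigma$, and so $L_\sigma\subseteq N$. As $L_\sigma$ is a model of the block, this forces $X\subseteq L_\sigma$. Now $r$ yields $y^0$ or $y^1$. In the second case $r_1$ yields $y^0$. Finally, $r_0$ yields $e$. $\Box$

**Lemma 3.** Let $P$ be $P_\Phi$ or $P'_\Phi$, and let $T$ be the set of all its atoms.

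1. If $\Phi$ is true, then $P$ has a positive rewriting $Q$ with $T\notin \mathit{JM}(Q)$.
2. If $\Phi$ is false and $[\![Q]\!]^T=[\![P]\!]^T$, then $L_\sigma=T$ for some selection $\sigma$ for $Q$ and $T$. When $P=P'_\Phi$, this selection can be taken closed.

*Proof.* **Item 1.** Let the functions $f_i$ witness that $\Phi$ is true. To obtain $Q$, replace the two rules (7) for each $i$ by the rules

$$e_i\vee y_i^{v}\leftarrow t_i\wedge X_{i,u}\qquad\qquad e_i\vee y_i^{1-v}\leftarrow t_i\wedge X_{i,u}\wedge y_i^{v} \tag{11}$$

for every $u\in\{0,1\}^{D_i}$, where $v=f_i(u)$. For $P'_\Phi$, keep the additional atoms $t_k$ in these heads.

The new rules follow classically from the old ones. Conversely, consider a model of $Q$ that contains $t_i$ but not $e_i$ and, in the case of $P'_\Phi$, no other $t_k$. By (6) it includes some $X_{i,u}$, so by (11) it contains both $y_i^0$ and $y_i^1$. Thus every model of $Q$ satisfies (7). Both programs are positive, so $Q\equiv P$.

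Let $\sigma$ be any selection for $Q$ and $T$, and let $L$ be the least set that respects $\sigma$ on the rules other than (10). We show that $w\notin L$, which gives $L_\sigma=L\neq T$.

Apart from (10), the atoms $x_{ij}^0$ and $x_{ij}^1$ occur in only one head, so $L$ contains at most one of them. Suppose $w\in L$. Then $L$ includes the body of some rule (9), and so contains every $d_j$. By (8), there is an $\alpha\in\{0,1\}^n$ such that $x_{ij}^v\in L$ iff $v=\alpha(j)$, for all $i$ and $j\in D_i$.

Fix $i$, and put $u=\alpha|_{D_i}$ and $v=f_i(u)$. Among the rules (11) for $i$, only the two for this $u$ can have their bodies in $L$. If $y_i^{1-v}\in L$, it was obtained from the second rule. The body of that rule requires $y_i^v$, which must have been selected in the first. Then neither rule selects $e_i$, and $e_i\notin L$. Therefore $\{e_i,y_i^{v'}\}\subseteq L$ implies $v'=f_i(\alpha|_{D_i})$.

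It follows that the clause of our rule (9) is false under $\alpha$ and the functions $f_i$, which is a contradiction.

**Item 2.** We only consider rules of $Q$ that are active in $T$. The support $\mathcal H=[\![Q]\!]^T$ is the set of classical models of $P$. The three pairs in $\{a,b,c\}$ are minimal elements of $\mathcal H$, so Lemma 1 applies.

*Separating the blocks.* Put $C_i=\{a,b,t_i\}$. Inspecting the rules of $P$, we find that for every $X\subseteq V_i$,

$$\{a,b\}\cup X\in\mathcal H,\qquad\text{and}\qquad C_i\cup X\in\mathcal H\iff X\models B_i. \tag{12}$$

Let $Q_i$ be the set of rules violated by some set $C_i\cup X$ with $X\subseteq V_i$. Each $r\in Q_i$ satisfies $b^+(r)\subseteq C_i\cup V_i$ and $h(r)\cap C_i=\emptyset$. It also satisfies $t_i\in b^+(r)$, since otherwise $\{a,b\}\cup X$ would violate it too. Hence the sets $Q_i$ are pairwise disjoint and contain no triangle rule.

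Let $Q'_i$ be the positive program with one rule $r'$ for each $r\in Q_i$, having head $h(r)\cap V_i$ and body $b^+(r)\cap V_i$. A set $X\subseteq V_i$ violates $r'$ iff $C_i\cup X$ violates $r$. By (12), $Q'_i$ therefore has the same models as $B_i$.

*Building the selection.* For each $i$ and $u$, apply Lemma 2 to $Q'_i$. Call the resulting value $f_i(u)$ and the resulting closed selection $\sigma_{i,u}$. Since $\Phi$ is false, some $\alpha$ makes a clause $K$ false under these functions. Put $u_i=\alpha|_{D_i}$.

Let $\sigma$ make the choices of Lemma 1 in the triangle rules, and let $\sigma(r)=\sigma_{i,u_i}(r')$ for $r\in Q_i$. Complete it in any way. Then $a,b,c\in L_\sigma$. Since $L_\sigma$ belongs to $\mathcal H$, it is a model of $P$, so it includes every $C_i$ by (5). Consequently $L_\sigma\cap V_i$ respects $\sigma_{i,u_i}$, and

$$X_{i,u_i}\cup\{e_i,\,y_i^{f_i(u_i)}\}\subseteq L_\sigma\qquad\text{for all }i.$$

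Being a model of $P$, the set $L_\sigma$ then contains every $d_j$ by (8), the atom $w$ by the rule (9) for $K$, and all atoms by (10).

*Making it closed.* Suppose $P=P'_\Phi$, and let $k\neq i$. Every set $C_i\cup X\cup\{t_k\}$ with $X\subseteq V_i$ is a model of $P$. By $(\dagger)$, all heads in $Q_i$ contain $t_k$, whereas no head in $Q_k$ does. The heads in $Q_i$ also avoid $\{a,b\}$, unlike those of the triangle rules.

So, if two different rules with prescribed choices have the same head, they belong to the same $Q_i$. They then receive the same atom, because $\sigma_{i,u_i}$ is closed. Hence $\sigma$ has a closed completion. $\Box$

**Proof of Theorems 4 and 5.**

*Membership.* Let $n=|\mathit{At}|$. Deleting a repeated rule preserves strong equivalence and closed candidates, and creates no justified model. A rule is determined by four sets of atoms, so it suffices to consider rewritings with at most $16^n$ rules.

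We can guess such a program $Q$ and test $Q\equiv P$ on all $3^n$ pairs $H\subseteq T$. Each $T$ has at most $16^{n^2}$ labellings. By Proposition 1, we can thus compute the stable, justified, closed candidate and DI-stable models of $Q$ in exponential time.

Therefore it is in NEXP to decide whether some rewriting is exact, or whether some rewriting excludes a given $T$ under one of these semantics. By Proposition 2, $\mathit{JM}^*(P)=\emptyset$ holds iff some rewriting has no justified model, which is in NEXP as well.

*Hardness.* Let $T$ be the set of all atoms of $P_\Phi$. By Lemma 3, $T\in \mathit{JM}^*(P_\Phi)$ iff $\Phi$ is false. This proves item 1 of Theorem 4.

Now add $\bot\leftarrow\neg w$ to $P_\Phi$, to $P'_\Phi$ and to their rewritings in Lemma 3. The constraint is not active in $T$, and by (10) it makes $T$ the only classical model. This model is not stable, because its support contains $\{a,b\}$.

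For the program obtained from $P_\Phi$, the existence of an exact rewriting and the emptiness of $\mathit{JM}^*$ are therefore both equivalent to the truth of $\Phi$.

For the program obtained from $P'_\Phi$, recall that closed candidates are justified. By Lemma 3, $T$ is a closed candidate of every rewriting iff $\Phi$ is false. As the only classical model, $T$ is a closed candidate iff it is DI-stable.

Finally, the rewritings in item 1 of Lemma 3 use no double negation, while item 2 covers all programs. So the reductions remain correct if double negation is forbidden. $\Box$

**Proof of Theorem 6.** Let $P$ consist of the triangle (3), the rules

$$t_i\leftarrow a\wedge b\wedge c\qquad\qquad x_i^0\vee x_i^1\vee z\leftarrow t_i\qquad\text{for }1\le i\le n, \tag{13}$$

$$y\vee z\leftarrow t_1\wedge\dots\wedge t_n, \tag{14}$$

the *saturation rules* $p\leftarrow y\wedge z$ for every other atom $p$, and the constraints $\bot\leftarrow\neg y$ and $\bot\leftarrow\neg z$. The only classical model is the set $T$ of all atoms. It is not stable, since $\mathcal H=[\![P]\!]^T$ contains $\{a,b\}$. So a rewriting is exact iff it does not justify $T$. For $u\in\{0,1\}^n$, put $X_u=\{x_i^{u(i)}\mid 1\le i\le n\}$.

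*Existence.* Replace (14) by the $2^n$ rules $y\vee z\leftarrow t_1\wedge\dots\wedge t_n\wedge X_u$. A model of (13) that contains all $t_i$ but not $z$ includes some $X_u$. So the positive part of $P$ keeps its classical models, and we obtain a rewriting.

Given a selection $\sigma$, let $L$ be the least set that respects it outside the saturation rules. If $y\in L$, then some $X_u$ is included in $L$, so the $n$ disjunctive rules in (13) select precisely the atoms of $X_u$. Only one new rule then has its body in $L$, and it selects $y$. Hence $z\notin L$. Thus $\{y,z\}\not\subseteq L$, and $L_\sigma=L\neq T$.

*Lower bound.* Let $Q$ be any exact rewriting, and consider its rules active in $T$. Take its triangle rules from Lemma 1.

For each $i$, take a rule $r_i$ violated by $\{a,b,t_i\}$. Since $\{a,b\}\in\mathcal H$, we have $t_i\in b^+(r_i)$. So the $r_i$ are different from each other and from the triangle rules. As $n\geq2$, adding any one of $x_i^0,x_i^1,z$ to $\{a,b,t_i\}$ gives a member of $\mathcal H$. By $(\dagger)$, all three atoms are in $h(r_i)$.

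For each $u$, take a rule $s_u$ violated by $\{a,b,t_1,\dots,t_n\}\cup X_u$. By $(\dagger)$, $y\in h(s_u)$. This head avoids $\{a,b\}\cup X_u$, so $s_u$ is neither a triangle rule nor one of the $r_i$.

Suppose that $x_i^{u(i)}\notin b^+(s_u)$ for some $i$. Let $\sigma$ make the choices of Lemma 1, and select $z$ in $r_i$, the atom $x_j^{u(j)}$ in each $r_j$ with $j\neq i$, and $y$ in $s_u$. Then $L_\sigma$ contains $a,b,c$ and, since it belongs to $\mathcal H$, all the $t_j$. It therefore contains $z$ and the atoms of $b^+(s_u)$, and hence $y$. The only member of $\mathcal H$ containing both $y$ and $z$ is $T$, which contradicts exactness.

Thus the atoms $x_i^v$ in $b^+(s_u)$ are precisely those of $X_u$, and the $2^n$ rules $s_u$ are all different. $\Box$

**Proof of Theorem 7.** By Proposition 2, we may range over all programs $Q$ with $[\![Q]\!]^T=\mathcal H$.

*Item 1.* Call $M\subsetneq T$ a *trap* for $Q$ if $h(r)\cap T\subseteq M$ for every active rule $r$ with $b^+(r)\subseteq M$. If there is a trap, there is no acyclic labelling: the first atom of $T\setminus M$ in a topological order could not be labelled. If there is no trap, we can build an acyclic labelling one atom at a time. So $T\notin \mathit{SSM}(Q)$ iff $Q$ has a trap.

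Let $M$ be a trap and $H\in\mathcal H$. An active rule with $b^+(r)\subseteq H\cap M$ has a head atom in $H$, and this atom lies in $M$. Hence $H\cap M\in\mathcal H$.

Conversely, let $M$ be as in the statement. For each $X\subseteq T$ outside $\mathcal H$, take a rule with body $X$. Its head is $M\setminus X$ if $X\subseteq M$, and $T\setminus X$ otherwise. The set $X$ violates this rule. Any $H\subseteq T$ that violates it satisfies $H\cap M=X$ in the first case and $H=X$ in the second, so $H\notin\mathcal H$. The resulting program has $T$-support $\mathcal H$, and $M$ is a trap for it.

*Item 2.* By Hall's marriage theorem, $T\notin \mathit{SPM}(Q)$ iff there is some $U\subseteq T$ that meets the heads of fewer than $|U|$ active rules.

Given such $Q$ and $U$, let $R$ have a rule with head $h(r)\cap T$ and body $b^+(r)$ for each of these rules $r$. Condition (a) is immediate. For (b), any active rule violated by $X$ has a head disjoint from $U$, because $X\models R$. It would then be violated by $H$ too, which is impossible. So $X\in\mathcal H$.

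Conversely, suppose that $U$ and $R$ satisfy (a) and (b). For each $X\subseteq T$ with $X\models R$ and $X\notin\mathcal H$, add to $R$ a rule with body $X$ and head $T\setminus(X\cup U)$. The subsets of $T$ that violate this rule are those between $X$ and $X\cup U$, and by (b) none of them is in $\mathcal H$. The resulting program has $T$-support $\mathcal H$, and fewer than $|U|$ of its heads meet $U$.

*Complexity.* Both conditions ask for an object of polynomial size that passes a polynomial-time test for all subsets $X,H$ of $T$. So they are in $\Sigma_2^P$. $\Box$

**Proof of Theorem 8.** Take one auxiliary atom $\bar p$ for each $p\in \mathit{At}$, and write $\widetilde T=T\cup\{\bar p\mid p\in T\}$. For each $T\subseteq \mathit{At}$ we define a positive program $\Pi_T$ over $\widetilde T$.

If $T\not\models P$, then $\Pi_T$ is the rule with empty head and empty body. If $T\in \mathit{SM}(P)$, then $\Pi_T$ has the atoms of $\widetilde T$ as facts.

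In the remaining case, enumerate $T=\{p_1,\dots,p_l\}$. The *code* of a set $H\in[\![P]\!]^T\setminus\{T\}$ is the sequence whose $i$-th entry is $p_i$ if $p_i\in H$, and $\bar p_i$ otherwise. We identify codes and their prefixes with sets of atoms. For each set $X$ that is a proper prefix of a code, including the empty prefix, $\Pi_T$ has one rule with body $X$. Its head consists of the one or two atoms that follow $X$ in some code. In addition, $\Pi_T$ has the rules $q\leftarrow p\wedge\bar p$ for $p\in T$ and $q\in\widetilde T$.

In this last case, the models of $\Pi_T$ within $\widetilde T$ are the codes and $\widetilde T$. Indeed, a code includes no prefixes other than its own, so it is a model. Conversely, every model includes a code, by induction on the length of prefixes. If the inclusion is strict, the model contains a pair $p,\bar p$ and equals $\widetilde T$.

Let $Q$ consist of all the programs $\Pi_T[T]$ and the constraints $\bot\leftarrow\bar p\wedge\neg p$ for $p\in \mathit{At}$. Its classical models are the sets $\widetilde T$ with $T\models P$. For each of them, $Y\mapsto Y\cap \mathit{At}$ is a bijection from $[\![Q]\!]^{\widetilde T}$ to $[\![P]\!]^T$.

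For any program $R$ over $\mathit{At}$ and any $Y\subseteq\widetilde T$, we have $Y\in[\![R]\!]^{\widetilde T}$ iff $Y\cap \mathit{At}\in[\![R]\!]^T$. Hence $\widetilde T\in \mathit{SM}(Q\cup R)$ iff $T\in \mathit{SM}(P\cup R)$. So $Q$ is a projective rewriting, and the bijections show that it is definitional.

Finally, suppose that a classical model $\widetilde T$ of $Q$ is not stable. Then $T$ falls under the last case above. Given any selection $\sigma$, start from the empty prefix and follow the selected atoms. We reach a code that respects $\sigma$, so $L_\sigma\ne\widetilde T$. Hence $Q$ is exact. $\Box$

The next lemma is the counting argument behind Theorem 9. Cabalar and Muñiz (2024, Theorem 1) explain a stable model by repeatedly adding a head atom of a violated rule. We use a randomised version of their procedure, in which each atom takes part in at most one random choice.

**Lemma 4.** Let $Z\models Q$, let $V\subseteq W\subseteq Z$, and let $\mathcal M$ be a set of minimal elements of $[\![Q]\!]^Z$. Suppose that:

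- (a) the set $A_0=M\setminus W$ is the same for all $M\in\mathcal M$;
- (b) if $M\in\mathcal M$ and $\sigma$ is a selection for $Q$ and $Z$ with $M\subseteq L_\sigma$, then $L_\sigma\cap W\subseteq M$.

Then

$$\sum_{M\in\mathcal M}2^{-|V\setminus M|}\le(3/2)^{|W\setminus V|}.$$

*Proof.* Fix an order on the atoms and on the rules active in $Z$. The following process maintains a set $Y$ of derived atoms and a set $O\subseteq W$ of *offered* atoms, both initially empty. While $Y\notin[\![Q]\!]^Z$, take the first active rule $r$ violated by $Y$, put $E=(h(r)\cap W)\setminus O$, and apply the first case that is possible:

1. If $h(r)$ meets $A_0$, add the first atom of $h(r)\cap A_0$ to $Y$.
2. If $E\neq\emptyset$, draw an atom of $E$ at random, giving weight $2$ to the atoms of $V$ and weight $1$ to the others. Add this atom to $Y$, and add all of $E$ to $O$.
3. Add the first atom of $h(r)\cap W$ to $Y$, or abort if there is none.

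The process terminates because $Y$ grows. Fix $M\in\mathcal M$, and consider any step that starts with $Y\subseteq M$.

*Claim: if $h(r)\cap M\cap O\neq\emptyset$, then $h(r)\cap W\subseteq M$.*

Take $q\in h(r)\cap M\cap O$. It was offered at an earlier step, by some rule $r'$. Replay the process up to that step, but use $r'$ to add $q$. From then on, repeatedly take a violated active rule and add one of its head atoms from $M$, which exists by $(\dagger)$. This ends in a member of $[\![Q]\!]^Z$ included in $M$, and so in $M$ itself.

No rule is used twice in this derivation, because a used rule has a head atom in the current set. Moreover, $r$ is not used at all. Each rule used up to and including $r'$ has a head atom in the original set $Y$, whereas $r$ has none. After that point, $q$ is present and $r$ is not violated.

So, for any $p\in h(r)\cap W$, the choices in this derivation extend to a selection $\sigma$ with $\sigma(r)=p$. We have $M\subseteq L_\sigma$ and $b^+(r)\subseteq Y\subseteq M$, hence $p\in L_\sigma$. By (b), $p\in M$. This proves the claim.

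We now bound the probability that the step keeps $Y$ inside $M$. In case 1 it certainly does. In the other two cases, $h(r)\cap M$ is non-empty by $(\dagger)$ and is included in $W$ by (a). In case 3 it is included in $O$, so the claim shows that the step stays in $M$.

In case 2, the set $E$ meets $M$: either some atom of $h(r)\cap M$ has not been offered, or the claim gives $E\subseteq M$. Put $l=|(E\cap V)\setminus M|$ and $j=|E\setminus V|$.

- If $E\cap M$ contains an atom of $V$, the step stays in $M$ with probability at least $1/(1+l+j/2)$. Here $1+l+j/2\le(1+l)(1+j/2)\le2^l(3/2)^j$.
- Otherwise, $E$ has total weight $2l+j$, and the probability is at least $1/(2l+j)$. For $l=0$ we have $j\le(3/2)^j$. For $l\ge1$ we have $2l+j\le 2l(1+j/2)\le2^l(3/2)^j$.

In both situations, the probability is at least $\mu(E)$, where for $X\subseteq W$ we define

$$\mu(X)=2^{-|(X\cap V)\setminus M|}\,(2/3)^{|X\setminus V|}.$$

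The function $\mu$ is at most $1$ and is multiplicative on disjoint sets. By induction on $|M\setminus Y|$, after any history with $Y\subseteq M$, the process stays in $M$ until the end with probability at least $\mu(W\setminus O)$. When it does so, it ends in $M$, by minimality.

Hence the final set is $M$ with probability at least $\mu(W)=2^{-|V\setminus M|}(2/3)^{|W\setminus V|}$. These events are disjoint for different $M\in\mathcal M$, and summing gives the result. $\Box$

**Proof of Theorem 9.** Write $V=\mathit{At}$, and let $Q$ be an exact projective rewriting of $P$ with $k$ auxiliary atoms.

Let $R$ be a positive program over $V$ whose models are the sets outside $\mathcal F$. Then $V\in \mathit{SM}(P\cup R)$, so there is some $Z\in \mathit{SM}(Q\cup R)$ with $V\subseteq Z$. The stability of $Z$ gives

$$Y\cap V\in\mathcal F\qquad\text{for all }Y\in[\![Q]\!]^Z\setminus\{Z\}. \tag{15}$$

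For $F\in\mathcal F$, let $R_F$ be a positive program over $V$ whose models are $F$ and $V$. Since $V\notin \mathit{SM}(P\cup R_F)$, the classical model $Z$ of $Q\cup R_F$ is not stable. So some $Y\in[\![Q]\!]^Z\setminus\{Z\}$ has $Y\cap V\in\{F,V\}$, and (15) gives $Y\cap V=F$. Choose a minimal element $M_F$ of $[\![Q]\!]^Z$ included in $Y$. Since $\mathcal F$ is an antichain, (15) also gives $M_F\cap V=F$.

As $\mathcal F\neq\emptyset$, the set $Z$ is not a stable model of $Q$. By exactness, $L_\sigma\ne Z$ for every selection $\sigma$ for $Q$ and $Z$. Using (15) and the antichain property once more, we obtain

$$M_F\subseteq L_\sigma\ \Longrightarrow\ L_\sigma\cap V=F. \tag{16}$$

Split the sets $M_F$ into at most $2^k$ classes according to $M_F\setminus V$. By (16), Lemma 4 applies to each class with $W=V$. Each class therefore contributes at most $1$ to the sum, which proves the first bound.

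If $Q$ is definitional, different members of $[\![Q]\!]^Z$ have different intersections with $V$. Then (16) shows that $M_F\subseteq L_\sigma$ implies $L_\sigma=M_F$. So Lemma 4 applies to all the sets $M_F$ together with $W=Z$, and gives the bound $(3/2)^k$. $\Box$

**Proof of Corollary 1.** We have $\sum_{s=0}^n\binom ns2^{s-n}=(3/2)^n$. For $n\geq2$, the term for $s=n-1$ is at least the term for $s=n$. So some $s<n$ satisfies

$$\binom ns2^{s-n}\ge\frac{(3/2)^n}{n+1}.$$

Apply Theorem 9 to the antichain of all $s$-element subsets of $\mathit{At}$ and take logarithms. $\Box$
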